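# The Exact Minimax Rate of $p$-Mean Regret for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean regret of a bandit algorithm compares the best arm's mean with the power mean of the algorithm's per-round expected rewards. Krishna, George John, Barik and Tan (2025) bounded it for $k$ arms with rewards in $[0,1]$. For $p=-q<0$, the best bound known over $T$ rounds is $\tilde O_q(\sqrt{k^{\max\{1,q\}}/T})$, due to Sarkar, Dutta and Ray Chowdhury (2026). We prove that for rewards in $[0,1]$ the minimax regret is

$$\Theta\left(\min\left\{1,\ \sqrt{\frac kT}+\frac1q\log\Big(1+\frac1T\sum_{r=1}^k\big[(k/r)^q-1\big]\Big)\right\}\right),$$

with constants independent of $k$, $T$ and $q$. For fixed $q>1$ this is $\min\{1,\sqrt{k/T}+k^q/T\}$, a polynomial improvement in which the leading term no longer depends on $q$. For $0\le p\le1$, which includes Nash regret, the rate is $\min\{1,\sqrt{k/T}\}$ with no logarithmic factor. One algorithm attains all these rates without knowing $p$ or $T$. We also find the exact order for sub-Gaussian rewards, where a factor $\sqrt{\log k}$ is necessary at $p=-1$ and no logarithm is needed at any other fixed $p$.

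## 1. Introduction

In a stochastic multi-armed bandit problem, a learner pulls one of $k$ arms in each of $T$ rounds and receives a random reward from that arm. Often each round serves a different person, as in a clinical trial. The person in round $t$ then has ex-ante utility $u_t=\mathbb E[\mu_{I_t}]$, where $I_t$ is the arm pulled and $\mu_i$ is the mean of arm $i$. Average regret depends only on the sum of the $u_t$, so it does not detect an algorithm that treats a few people very badly.

Power means do detect this. For $p\le 1$, let

$$M_p(u)=\Big(\frac1T\sum_{t=1}^Tu_t^p\Big)^{1/p},\qquad \mathrm R^p_T=\mu^*-M_p(u),\qquad \mu^*=\max_i\mu_i,$$

where $M_0$ is the geometric mean. The case $p=1$ is average regret, and $p=0$ is the Nash regret of Barman et al. (2023). As $p\to-\infty$, only the worst-served round counts.

Krishna et al. (2025) studied $\mathrm R_T^p$ for all $p\le1$ and rewards in $[0,1]$, assuming a lower bound on every arm's mean. Later work removed that assumption and improved the rates. Most recently, Sarkar, Dutta and Ray Chowdhury (2026) obtained $\tilde O_q(\sqrt{k^{\max\{1,q\}}/T})$ for $p=-q$, with a lower bound that matches up to logarithms. Their lower bound uses Gaussian arms, so it leaves the original model open. We determine the minimax rate in both models.

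**Table 1.** Rates for fixed $p$, with $q=-p$, all capped at $1$. The first two columns of rates are upper bounds that omit logarithmic factors. The last two are exact up to constants.

| Range | Krishna et al. (2025) | Sarkar, Dutta and Ray Chowdhury (2026) | Here: $[0,1]$ rewards (Theorem 1) | Here: sub-Gaussian (Theorem 11) |
|---|---|---|---|---|
| $0\le p\le1$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ |
| $-1<p<0$ | $k^{3/4}T^{-1/4}$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ |
| $p=-1$ | $k^{3/4}T^{-1/4}$ | $\sqrt{k/T}$ | $\sqrt{k/T}+(k\log k)/T$ | $\sqrt{(k\log k)/T}$ |
| $p<-1$ | $k^{1/2}T^{-1/(4q)}$ | $\sqrt{k^q/T}$ | $\sqrt{k/T}+k^q/T$ | $\sqrt{k^q/T}$ |

## 2. Our Contributions

For $q\ge0$, define

$$\Phi_q=\sum_{r=1}^k(k/r)^q,\qquad \Psi_q=\Phi_q-k.$$

For fixed $q>0$, both have order $k$ if $q<1$, order $k\log k$ if $q=1$, and order $k^q$ if $q>1$. Set

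$$\Gamma(k,T,p)=\begin{cases}\min\{1,\sqrt{k/T}\}, & 0\le p\le1,\\[2pt] \min\big\{1,\ \sqrt{k/T}+\frac1q\log(1+\Psi_q/T)\big\}, & p=-q<0.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$, $T\ge1$ and $p\in(-\infty,1]$.*

1. *The algorithm Reservoir-UCB, whose only input is $k$, has $\mathrm R_T^p\le C\,\Gamma(k,T,p)$ on every instance with rewards in $[0,1]$.*
2. *Every algorithm, even one that knows $T$ and $p$, has $\mathrm R^p_T\ge c\,\Gamma(k,T,p)$ on some instance with rewards in $\{0,1\}$.*

Our results advance earlier work in four ways.

- **A polynomial improvement for $p<-1$.** The term $\sqrt{k^q/T}$ is replaced by its square. Once $T\ge k^{2q-1}$, the regret has the same order as average regret, which is smaller than the previous bound by a factor $k^{(q-1)/2}$.
- **Nash regret without logarithms.** For all $p\ge-1/2$ we obtain $O(\sqrt{\mu^*k/T})$ (Theorem 9).
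- **The threshold for vanishing regret.** If $k$ is fixed and $q$ varies with $T$, the minimax regret tends to zero exactly when $\limsup q/\log_kT\le1$ (Section 8).
- **Exact sub-Gaussian rates.** For $1$-sub-Gaussian arms with means in $[0,1]$, the minimax regret is $\Theta_q(\min\{1,\sqrt{\Phi_q/T}\})$ (Theorem 11). This removes the logarithms from the previous upper bound and strengthens the previous lower bound at $q=1$.

The two models differ in how quickly a good arm can be found among arms of mean zero. A Bernoulli arm of mean $\mu$ reveals itself in about $1/\mu$ pulls, while a Gaussian arm needs about $1/\mu^2$.

## 3. Related Work

**Fairness in Multi-Armed Bandits.** Barman et al. (2023) introduced Nash regret and proved the bound $O(\sqrt{k\log T/T})$. Krishna et al. (2025) treated general $p$ with uniform exploration followed by UCB1. Sarkar, Pandey and Ray Chowdhury (2026a) chose the exploration length adaptively and obtained $\tilde O_q(k^{(q+1)/2}/\sqrt T)$ for sub-Gaussian rewards.

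The closest work is that of Sarkar, Dutta and Ray Chowdhury (2026). The sum $\Phi_q$ appears in the analysis of their algorithm UCB-HARE. We borrow two of their ideas: averaging over instances with a single good arm in our lower bounds, and exploring according to random ranks in Appendix B.

Sarkar, Pandey and Ray Chowdhury (2026b) study linear bandits. Ghosh (2026) studies a trajectory-wise Nash regret, which is a different objective from ours.

**$p$-Mean Welfare and Fair Division.** Moulin (2004) presents the axiomatic basis for power means. Barman and Sundaram (2020) show that, under identical subadditive valuations, one allocation is near-optimal for all $p\le1$ at once. Theorem 1 is a simultaneous guarantee of this kind for learning.

**Other related work.** Our algorithm and its analysis use several known devices.

- Switching off the exploration bonus after about $n/k$ samples, and tracking the smallest index of the best arm, come from MOSS and its analysis (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Chapter 9). Running minima of indices also underlie Weber's (1992) proof of the Gittins theorem.
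- Simchi-Levi, Zheng and Zhu (2022) use a bonus inversely proportional to the sample count.
- Bayati et al. (2020) combine subsampling of arms with greedy play.
- Rounding rewards to bits follows Agrawal and Goyal (2012).
- Our restart rule is reservoir sampling (Vitter 1985) applied to the starting time. Its effect resembles the conversion of cumulative regret to simple regret (Bubeck, Munos and Stoltz 2009), but it controls the arm that is actually pulled. Liu et al. (2024) study per-round guarantees that hold with high probability.

## 4. Preliminaries

There are $k\ge2$ arms with independent, identically distributed reward sequences. Except in Section 9 and Appendix B, rewards lie in $[0,1]$. Fix an optimal arm $*$ and write $\mu=\mu^*$. We assume $\mu>0$, since otherwise the regret is zero. Logarithms are natural unless a base is shown.

For $p\le0$, we set $M_p(u)=0$ if some $u_t=0$. The mean $M_p(u)$ is nondecreasing in $p$ and in each coordinate, and it is concave in $u$ for $p\le1$.

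Write $\rho_t=u_t/\mu\le 1$. If $q>0$ and all $\rho_t>0$, then $1-e^{-z}\le z$ gives

$$\mathrm R_T^{-q}=\mu\big(1-(1+X)^{-1/q}\big)\le\frac\mu q\log(1+X),\qquad X=\frac1T\sum_{t=1}^T(\rho_t^{-q}-1).\tag{1}$$

For every $\lambda>0$, comparison with an integral gives

$$\sum_{1\le t\le k/\lambda}\Big(\frac{k}{\max\{1,\lambda t\}}\Big)^q\le\frac1\lambda\int_0^k\Big(\frac k{\max\{1,x\}}\Big)^qdx\le\frac{2\Phi_q}{\lambda}.\tag{2}$$

We use the following standard maximal inequality.

**Lemma 2.** *Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$ and partial sums $S(s)$. Suppose $\mathbb Ee^{\eta(\mu-Y_1)}\le e^{v\eta^2/2}$ for all $\eta\ge0$. Then, for $x,b>0$,*

$$\mathbb P\{\exists s\ge0:\ S(s)\le(\mu-x)s-b\}\le e^{-2xb/v}.$$

*For Bernoulli variables one may take $v=\mu$.*

*Proof.* With $\eta=2x/v$, the process $\exp(\eta[(\mu-x)s-S(s)])$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives the bound. For Bernoulli variables, $\mathbb Ee^{-\eta Y_1}=1-\mu(1-e^{-\eta})\le e^{-\mu\eta+\mu\eta^2/2}$. ∎

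We also use the **classical lower bound** (Auer et al. 2002; see Bubeck and Cesa-Bianchi 2012, Section 3.3). There is an absolute constant $c_0>0$ such that, for $T\ge k\ge2$, every algorithm has $\mathrm R^1_T\ge c_0\sqrt{k/T}$ on some Bernoulli instance.

## 5. The Reservoir-UCB Algorithm

The algorithm runs an index policy on blocks of lengths $1,2,4,\dots$, and it restarts this whole schedule at random times. Within a block, let $S_i(s)$ be the sum of the first $s$ bits recorded for arm $i$. Given a cutoff $h$, the index of arm $i$ after $s$ samples is

$$W_i(s)=\begin{cases}+\infty,&s=0,\\ \sqrt{S_i(s)/s}+\sqrt h/s,&1\le s<h,\\ \sqrt{S_i(s)/s},&s\ge h.\end{cases}$$

> **Algorithm 1: Reservoir-UCB.** Input: $k$. In each round $t=1,2,\dots$:
>
> 1. With probability $1/t$, independently of the past, set $a\leftarrow1$. Otherwise set $a\leftarrow a+1$.
> 2. If $a\in\{1,2,4,\dots\}$, open a block of length $n=a$. Erase all samples, and set $\ell=\min\{k,\lceil n/2\rceil\}$ and $h=\max\{1,\lfloor n/(2\ell)\rfloor\}$. Draw a uniformly random ordered list of $\ell$ distinct arms.
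> 3. Pull the listed arm with the largest index. Break ties in favor of the arm earliest in the list.
> 4. Observe the reward $X_t$, and record a $\mathrm{Bernoulli}(X_t)$ bit for that arm.

The bits of arm $i$ are i.i.d. $\mathrm{Bernoulli}(\mu_i)$. We regard them as an infinite sequence drawn when the block opens, independently of the list. For $n\ge2$,

$$n/4\le\ell h\le n/2.\tag{3}$$

### Regret Analysis

The *base algorithm* is Algorithm 1 without restarts, so that $a=t$ in every round. Let $G(t)$ be its expected total reward in the first $t$ rounds. Let $G_n(j)$ be the expected total reward in the first $j\le n$ rounds of an uninterrupted block of length $n$.

The analysis rests on four lemmas, proved in Appendix A. The first turns cumulative guarantees into per-round guarantees with no loss.

**Lemma 3 (Restart identity).** *For every $t$, we have $u_t=G(t)/t$. This holds whatever procedure is run inside the blocks.*

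The second lemma must also be lossless, because any constant factor in it would be raised to the power $q$.

**Lemma 4 (The best arm gets its share).** *For $1\le j\le n$, we have $G_n(j)\ge j\mu/k$.*

The other two concern the quantity

$$L=\min\Big\{\mu,\ \inf_{s\ge1}W_*(s)^2\Big\},$$

which, in a block of given length, depends only on the bits of arm $*$.

**Lemma 5 (Pathwise reward).** *Suppose arm $*$ is listed. The number $N_j$ of ones recorded in the first $j$ rounds of the block satisfies*

$$N_j\ge L(j-\ell h)\qquad\text{and}\qquad N_j\ge Lj-3\ell\sqrt{\mu h}.$$

**Lemma 6 (Index of the best arm).** *We have $\mathbb E[\mu-L]\le4\sqrt{\mu/h}$ and $\mathbb P\{L\ge\mu/2\}\ge\frac14\min\{\mu h,\frac12\}$.*

Together they give a guarantee for every individual round.

**Proposition 7.** *On every instance and in every round $t$, Reservoir-UCB satisfies*

$$\rho_t\ \ge\ \max\left\{\frac1k,\ \ \min\Big\{\frac{\mu t}{1024k},\frac1{128}\Big\},\ \ 1-35\sqrt{\frac k{\mu t}}\right\}.$$

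*Proof.* By Lemma 3, $\rho_t=G(t)/(\mu t)$. Summing Lemma 4 over blocks gives the first bound.

For the second, consider a block of length $n\ge2$. Arm $*$ is listed with probability $\ell/k$, independently of $L$. Also $G_n(j)=\mathbb EN_j$ and $N_j\ge0$. Lemmas 5 and 6 and (3) give

$$G_n(n)\ge\frac\ell k\cdot\frac n2\cdot\frac\mu2\cdot\frac14\min\Big\{\mu h,\frac12\Big\}\ge\frac{n\mu}{64}\min\Big\{\frac{\mu n}k,2\Big\}.$$

The last step uses $\ell h\ge n/4$ and $\ell=\min\{k,n/2\}\ge\min\{k,\mu n/2\}$. For $n=1$, the same final bound follows from Lemma 4.

The block of length $n$ ends in round $2n-1$ of the base algorithm. So a block of length $n>t/4$ is complete by round $t$, and

$$G(t)\ge\frac{\mu t}{256}\min\Big\{\frac{\mu t}{4k},2\Big\}.$$

For the third bound, suppose first that $n\ge2k$, so that all arms are listed. Lemmas 5 and 6 and (3) give

$$j\mu-G_n(j)\le4n\sqrt{\mu/h}+3k\sqrt{\mu h}\le(8+3/\sqrt2)\sqrt{\mu kn}.$$

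If $n<2k$, the same final bound holds because $j\mu\le n\mu\le\sqrt{2\mu kn}$. The blocks opened by round $t$ have lengths that are distinct powers of two, each at most $t$. Hence

$$\mu t-G(t)\le(8+3/\sqrt2)(2+\sqrt2)\sqrt{\mu kt}\le35\sqrt{\mu kt}.\qquad∎$$

## 6. Regret analysis of $p$-mean regret for $p\le-1/2$

**Theorem 8.** *Let $C_0=5\cdot10^7$. For every $q\ge1/2$ and every $T$, Reservoir-UCB satisfies*

$$\mathrm R_T^{-q}\le140\sqrt{\frac{\mu^*k}T}+\frac{\mu^*}q\log\Big(1+\frac{C_0\Psi_q}{\mu^*T}\Big).$$

*Proof.* Put $\varepsilon_t=35\sqrt{k/(\mu t)}$, so that $\rho_t\ge1-\varepsilon_t$. We bound $TX=\sum_t(\rho_t^{-q}-1)$ by splitting the rounds into three groups.

*Early rounds: $\varepsilon_t>1/4$.* Here $\mu t<19600k$. Let $A=128\cdot19600$ and $\lambda=\mu/A$. Then $\lambda t/k\le\min\{\mu t/(1024k),1/128\}$, so Proposition 7 gives $\rho_t\ge\max\{1,\lambda t\}/k$. By (2), these rounds contribute at most $2A\Phi_q/\mu$.

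*Middle rounds: $1/(2q)<\varepsilon_t\le1/4$.* Such rounds exist only if $q>2$. There are at most $4900q^2k/\mu$ of them, and each has $\rho_t\ge3/4$. Since $k\ge2$, we have $k\le2^{1-q}k^q$. Also $q^2(2/3)^q\le4$ for all $q>0$. These rounds therefore contribute at most

$$\frac{4900\,q^2k\,(4/3)^q}\mu\le\frac{9800\,q^2(2/3)^q\,k^q}\mu\le\frac{39200\,\Phi_q}\mu.$$

*Late rounds: $\varepsilon_t\le\min\{1/4,1/(2q)\}$.* Here $\rho_t^{-q}\le e^{4q\varepsilon_t/3}$ and $4q\varepsilon_t/3\le2/3$. Since $e^z-1\le3z/2$ on $[0,2/3]$, each such round contributes at most $2q\varepsilon_t$. Their total is at most $140q\sqrt{kT/\mu}$.

For $q\ge1/2$, the terms with $r\le k/2$ show that $\Psi_q\ge\lfloor k/2\rfloor(\sqrt2-1)\ge k/8$. Thus $\Phi_q\le9\Psi_q$. Since $9(2A+39200)\le C_0$,

$$X\le140q\sqrt{\frac k{\mu T}}+\frac{C_0\Psi_q}{\mu T}.$$

The theorem follows from (1) and the inequality $\log(1+x+y)\le x+\log(1+y)$ for $x,y\ge0$. ∎

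## 7. Regret analysis of $p$-mean regret for $-1/2\le p\le1$

This range contains Nash regret and average regret.

**Theorem 9.** *For every $p\in[-1/2,1]$ and every $T$, Reservoir-UCB satisfies*

$$\mathrm R_T^p\le\big(140+2\sqrt{C_0}\big)\sqrt{\mu^*k/T}.$$

*Proof.* By monotonicity, $\mathrm R_T^p\le\mathrm R_T^{-1/2}$. Since $\sum_{r\le k}r^{-1/2}\le2\sqrt k$, we have $\Psi_{1/2}\le k$. Apply Theorem 8 with $q=1/2$ and use $\log(1+z)\le\sqrt z$. ∎

## 8. Lower bound and proof of Theorem 1

The second term of $\Gamma$ is the cost of finding a single good arm when there is no noise at all.

**Theorem 10.** *For every algorithm, every $T$ and every $p\le1$, there is an instance with deterministic rewards in $\{0,1\}$ on which*

$$\mathrm R_T^p\ge1-M_p\big((\min\{1,t/k\})_{t\le T}\big).$$

*Proof.* In instance $i$, arm $i$ always pays $1$ and the other arms always pay $0$. Its utilities are $u_t^{(i)}=\mathbb P_i\{I_t=i\}$.

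Run the algorithm with the same random seed on these $k$ instances and on the all-zero instance. The run on instance $i$ makes the same choices as the all-zero run up to and including the first pull of arm $i$. So $I_t=i$ can occur on instance $i$ only if $i$ is among the first $t$ choices of the all-zero run. Therefore $\frac1k\sum_iu_t^{(i)}\le\min\{1,t/k\}$.

By concavity,

$$\min_iM_p(u^{(i)})\le\frac1k\sum_iM_p(u^{(i)})\le M_p\Big(\frac1k\sum_iu^{(i)}\Big).\tag{4}$$

Coordinatewise monotonicity of $M_p$ completes the proof. ∎

*Proof of Theorem 1.* For the upper bound, note that $\mathrm R_T^p\le1$ always. Theorem 9 covers $p\ge-1/2$. For $p<-1/2$, use Theorem 8 and the inequality $\log(1+az)\le a\log(1+z)$ with $a=C_0/\mu\ge1$.

For the lower bound, suppose first that $T<k$. Theorem 10 and $M_p\le M_1$ give regret at least $1-(T+1)/(2k)\ge1/2$.

Now let $T\ge k$. The classical lower bound gives an instance with $\mathrm R_T^p\ge\mathrm R_T^1\ge c_0\sqrt{k/T}$, which settles $p\ge0$. For $p=-q<0$, put $z=\frac1q\log(1+\Psi_q/T)$. Theorem 10 gives an instance with

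$$\mathrm R_T^p\ge1-(1+\Psi_q/T)^{-1/q}=1-e^{-z}\ge\tfrac12\min\{1,z\}.$$

The larger of these two lower bounds is at least a constant multiple of $\Gamma$. ∎

**Remark (When regret vanishes).** Fix $k$, and let $q=q(T)>0$ as $T\to\infty$. For $q\ge2$ we have $k^q/2\le\Psi_q\le2k^q$, so

$$\frac1q\log\Big(1+\frac{\Psi_q}T\Big)=\max\Big\{0,\ \log k-\frac{\log T}q\Big\}+O(1/q).$$

This determines the behavior along subsequences with $q\to\infty$. Along subsequences with bounded $q$, the regret vanishes. Hence the minimax regret tends to zero if and only if $\limsup q/\log_kT\le1$. For comparison, the bound of Krishna et al. (2025) stops vanishing at $q$ of order $\log T/\log\log T$, and their impossibility statement concerns $q\ge T\log T$.

## 9. Regret analysis for sub-Gaussian rewards

Suppose now that each mean $\mu_i$ lies in $[0,1]$, and that a reward $Y$ from arm $i$ satisfies $\mathbb Ee^{\eta(Y-\mu_i)}\le e^{\eta^2/2}$ for all real $\eta$. Individual rewards may be negative.

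**Theorem 11.** *Fix $p\le1$ and let $q=\max\{0,-p\}$. For all $k\ge2$ and $T\ge1$, the minimax $p$-mean regret over this class is*

$$\Theta_p\Big(\min\big\{1,\sqrt{\Phi_q/T}\big\}\Big).$$

The proof is in Appendix B. It keeps the restart rule and changes the procedure inside each block. Unlike in Theorem 1, the algorithm uses $p$ and $T$, and the constants depend on $p$.

## 10. Conclusion

For rewards in $[0,1]$, the minimax $p$-mean regret is, up to absolute constants, the sum of two costs. One is the usual statistical cost $\sqrt{k/T}$. The other is the cost of a noiseless search for one good arm. A single algorithm attains this sum for every $p$ and $T$, so the fairness level need not be chosen in advance.

Our constants are large and have not been optimized. The algorithm also discards data when it restarts, and its guarantees concern ex-ante utilities only. Natural next questions are whether the same rates can be reached without discarding data, and whether the sub-Gaussian rate at $p=-1$ can be reached without knowing $T$.

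## Appendix A. Proofs of the Supporting Lemmas

### Proof of Lemma 3

Let $a_t$ be the value of $a$ in round $t$. We show by induction that $a_t$ is uniform on $\{1,\dots,t\}$. We have $\mathbb P\{a_t=1\}=1/t$, and for $2\le j\le t$,

$$\mathbb P\{a_t=j\}=\Big(1-\frac1t\Big)\frac1{t-1}=\frac1t.$$

The restart coins are independent of all other randomness, and a restart erases all data. Given $a_t=j$, round $t$ is therefore distributed as round $j$ of the base algorithm. Averaging over $j$ gives $u_t=G(t)/t$. ∎

### Proof of Lemma 4

All means are nonnegative, so it suffices to show that arm $*$ is pulled at least $j/k$ times in expectation.

Consider a second instance, marked by primes, in which every arm has mean $\mu$. By symmetry of the random list, arm $*$ is pulled exactly $j/k$ times in expectation there.

Couple the two runs so that they use the same list and the same bits for arm $*$, and so that each bit of every other arm is at least as large in the primed run. This is possible because $\mu_i\le\mu$. Then $W'_*=W_*$, and $W_i'(s)\ge W_i(s)$ for all $i$ and $s$.

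Let $n_i$ and $n_i'$ be the pull counts after $j$ rounds. We claim that $n_*\ge n_*'$ always. Suppose instead that $n_*<n'_*$. Then arm $*$ is listed, and some other listed arm $i$ has $n_i>n_i'$. Choose $r\in\{0,\dots,n_*\}$ to minimize $W_*(r)$.

- Since $r<n'_*$, the primed run pulls arm $*$ at a moment when it has $r$ samples. At that moment arm $i$ has some number $s\le n_i'$ of samples.
- Since $s<n_i$, the original run pulls arm $i$ at a moment when it has $s$ samples. At that moment arm $*$ has some number $\tilde r\le n_*$ of samples.

These two choices imply

$$W_*(r)\ge W_i'(s)\ge W_i(s)\ge W_*(\tilde r)\ge W_*(r).$$

So all these indices are equal, and both choices were decided by the tie-breaking rule. The first requires $*$ to precede $i$ in the list, and the second requires the opposite. This contradiction proves the claim. ∎

### Proof of Lemma 5

The index of arm $*$ is always at least $\sqrt L$, so every pulled arm has index at least $\sqrt L$ when it is pulled. Suppose arm $i$ is pulled $n_i\ge1$ times in the first $j$ rounds, and put $s=n_i-1$. Its last pull shows that $W_i(s)\ge\sqrt L$. It contributes at least $S_i(s)$ to $N_j$.

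If $s\ge h$, then $S_i(s)\ge Ls\ge L(n_i-h)$. If $s<h$, then $S_i(s)\ge0\ge L(n_i-h)$. Summing over the at most $\ell$ pulled arms gives the first inequality.

For the second, suppose $s\ge1$. Then $z=\sqrt{S_i(s)/s}$ satisfies $z\ge\sqrt L-\sqrt h/s$, so

$$\frac{S_i(s)}s=z^2\ge2z\sqrt L-L\ge L-\frac{2\sqrt{Lh}}s.$$

Since $L\le\mu\le\sqrt{\mu h}$, we get $S_i(s)\ge Ln_i-3\sqrt{\mu h}$. This also holds when $s=0$. Summing over the pulled arms finishes the proof. ∎

### Proof of Lemma 6

Write $S=S_*$.

*The expectation.* Let $0<x\le\mu/2$ and $\theta=\mu-x$. If $L<\theta$, then $W_*(s)<\sqrt\theta$ for some $s\ge1$. There are two cases.

- If $s<h$, then $S(s)/s\le\sqrt\theta\,(\sqrt\theta-\sqrt h/s)$. Hence $S(s)\le(\mu-x)s-\sqrt{\mu h/2}$.
- If $s\ge h$, then $S(s)\le(\mu-x)s\le(\mu-x/2)s-xh/2$.

Applying Lemma 2 with $v=\mu$ to each case gives

$$\mathbb P\{\mu-L>x\}\le e^{-x\sqrt{2h/\mu}}+e^{-x^2h/(2\mu)}.$$

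Since $0\le\mu-L\le\mu$ and tail probabilities are nonincreasing,

$$\mathbb E[\mu-L]\le2\int_0^{\mu/2}\mathbb P\{\mu-L>x\}\,dx\le(\sqrt2+\sqrt{2\pi})\sqrt{\mu/h}\le4\sqrt{\mu/h}.$$

*The probability.* Let $h'=\min\{h,\lfloor1/\mu\rfloor\}$ and $y=\min\{\mu h,1/2\}$. Then $y\le\mu h'\le1$. Let $\tau$ be the position of the first one among the bits of arm $*$. Define

$$E_1=\{\tau\le h'\},\qquad E_2=\{S(\tau+w)-1>\mu w/2-1/2\ \text{ for all integers }w\ge0\}.$$

The bits after position $\tau$ are i.i.d. $\mathrm{Bernoulli}(\mu)$ and independent of $\tau$. So $E_1$ and $E_2$ are independent, and Lemma 2 gives $\mathbb P(E_2)\ge1-e^{-1/2}$. By concavity, $\mathbb P(E_1)\ge1-e^{-y}\ge2(1-e^{-1/2})y$. Thus

$$\mathbb P(E_1\cap E_2)\ge2(1-e^{-1/2})^2y\ge y/4.$$

Suppose both events hold. For $1\le s<\tau$, we have $s<h$ and $s<1/\mu$, so $W_*(s)^2=h/s^2\ge\mu$. For $s=\tau+w$, the bound $\mu\tau\le1$ gives $S(s)\ge1/2+\mu w/2\ge\mu s/2$, so $W_*(s)^2\ge\mu/2$. Therefore $L\ge\mu/2$. ∎

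## Appendix B. Regret Analysis for Sub-Gaussian Rewards

We prove Theorem 11. Bernoulli instances belong to the sub-Gaussian class, so Theorem 1 already gives the lower bound $c\min\{1,\sqrt{k/T}\}$ for every $p$. Since $\Phi_0=k$ and $\Phi_{1/2}\le2k$, the case $p\ge0$ follows from the case $p=-1/2$ by monotonicity.

We may therefore assume $p=-q<0$. Put $\delta=\sqrt{\Phi_q/T}$.

### The block procedure

Keep the restarts and block lengths of Algorithm 1. When a block of length $n$ opens, erase all samples and set $y=n/216$. Assign the ranks $1,\dots,k$ to the arms uniformly at random. The arm $i$ of rank $r$ receives the budget

$$h_i=\big\lfloor\,y/k+\min\{\delta y/r,\ 1/\delta\}^2\,\big\rfloor.$$

Since $\int_0^\infty\min\{\delta y/r,1/\delta\}^2\,dr=2y$, we have $\sum_ih_i\le3y=n/72$.

Rewards are now recorded without rounding. An arm with $h_i\ge1$ and $s$ samples has index

$$U_i(s)=\frac{S_i(s)+\sqrt{h_i}}s,\qquad U_i(0)=\infty.$$

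Call an arm *live* if $h_i\ge1$ and its current index is at least $1/\sqrt{h_i}$. In each round, pull the live arm with the largest index, breaking ties by rank. We call this an *index pull*. If no arm is live, pull a uniformly random arm and discard the observation.

### Two estimates

Condition on the ranks. For an arm with $h_i\ge1$ and for $x>0$, let

$$\tau_i(x)=\min\{s\ge1:\ U_i(s)<\mu_i+x\}.$$

If arm $i$ receives index pulls only while its index is at least $\mu_i+x$, then it receives at most $\tau_i(x)$ of them. For $s\ge2\sqrt{h_i}/x$, the sub-Gaussian tail bound gives $\mathbb P\{\tau_i(x)>s\}\le e^{-sx^2/8}$. Summing over $s\ge0$ yields

$$\mathbb E\,\tau_i(x)\le\Big\lceil\frac{2\sqrt{h_i}}x\Big\rceil+\frac8{x^2},\qquad\text{and in particular}\qquad\mathbb E\,\tau_i\Big(\frac1{2\sqrt{h_i}}\Big)\le36h_i.\tag{5}$$

If $h_*\ge1$, let $D=\max\{0,\ \mu-\inf_{s\ge1}U_*(s)\}$. Lemma 2 with $v=1$ gives

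$$\mathbb P\{D>x\}\le e^{-2x\sqrt{h_*}}.\tag{6}$$

### A multiplicative guarantee

Call arm $i$ *poor* if $\mu_i\le\mu/8$. Let $Z$ be the sum of $\tau_i(1/(2\sqrt{h_i}))$ over the poor arms with $h_i\ge1$. Given the ranks, $Z$ is independent of the samples of arm $*$, and its expectation is at most $n/2$ by (5).

Let $B$ be the number of ranks whose budget is at least $16/\mu^2$. This number is deterministic. We claim that

$$G_n(n)\ge\frac{n\mu\max\{1,B\}}{32k}.\tag{7}$$

*Case $B\ge1$.* By (6), the event $\{h_*\ge16/\mu^2,\ D\le\mu/2\}$ has probability at least $(B/k)(1-e^{-4})\ge B/(2k)$. On this event, arm $*$ is always live. A poor arm $i$ is then pulled only when its index is at least

$$\max\Big\{\frac\mu2,\frac1{\sqrt{h_i}}\Big\}\ge\frac\mu4+\frac1{2\sqrt{h_i}}\ge\mu_i+\frac1{2\sqrt{h_i}}.$$

So the means of the pulled arms sum to at least $(n-Z)\mu/8$ on this event, and to at least $0$ elsewhere. Taking expectations gives $G_n(n)\ge\frac B{2k}\cdot\frac n2\cdot\frac\mu8$.

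*Case $B=0$.* Every poor arm with $h_i\ge1$ has $\mu_i\le\mu/8<1/(2\sqrt{h_i})$. It is therefore live only when its index is at least $\mu_i+1/(2\sqrt{h_i})$. So at most $Z$ rounds are index pulls of poor arms. Given the past, every other round has expected reward at least $\min\{\mu/8,\mu/k\}\ge\mu/(4k)$. Hence $G_n(n)\ge n\mu/(8k)$, which completes the proof of (7).

Now suppose $\mu\ge5\delta$. Each rank $r\le\delta\mu y/5$ has budget at least $\lfloor25/\mu^2\rfloor\ge16/\mu^2$. Therefore

$$\max\{1,B\}\ge\min\{k,\ \max\{1,\delta\mu y/10\}\}.$$

The base algorithm completes a block of length $n>t/4$ by round $t$, and all means are nonnegative. Lemma 3 and (7) give

$$\rho_t\ge\frac1{128}\min\Big\{1,\frac{\max\{1,\lambda t\}}k\Big\},\qquad\lambda=\frac{\delta\mu}{8640}.\tag{8}$$

### An additive guarantee

We show that $n\mu-G_n(n)=O(\sqrt{kn})$. If $y<k$, this follows from $n\mu\le n\le\sqrt{216kn}$.

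Otherwise every budget is at least $\underline h=\lfloor y/k\rfloor\ge\max\{1,n/(432k)\}$. If $\mu<2/\sqrt{\underline h}$, then $n\mu=O(\sqrt{kn})$ and we are done.

In the remaining case, put $\Delta_i=\mu-\mu_i$ and $x_0=\sqrt{k/n}$. Over the rounds of the block,

$$\sum_t\Delta_{I_t}\le n(2D+x_0)+\sum_{i:\Delta_i>x_0}\Delta_i\,\tau_i(\Delta_i/2).\tag{9}$$

Indeed, if $D>\mu/2$, the left side is at most $n\mu<2nD$. If $D\le\mu/2$, arm $*$ is always live. An arm with $\Delta_i>2D$ is then pulled only when its index is at least $\mu-D\ge\mu_i+\Delta_i/2$, which gives (9).

By (5) and (6), the right side of (9) has expectation at most

$$\frac n{\sqrt{\underline h}}+nx_0+\sum_i\Big(1+4\sqrt{h_i}+\frac{32}{x_0}\Big)=O(\sqrt{kn}).$$

Here we used $k\le n$ and $\sum_i\sqrt{h_i}\le\sqrt{kn}$. Gaps are nonnegative, so the bound also holds for every prefix of the block. Summing over blocks and applying Lemma 3 gives

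$$\mu-u_t=O(\sqrt{k/t}).\tag{10}$$

### The upper bound

The regret is always at most $\mu\le1$, so we may assume $\mu\ge5\delta$.

By (8) and (2), the rounds $t\le k/\lambda$ contribute at most $2\cdot128^q\,\Phi_q/\lambda$ to $TX$. In every later round $\rho_t\ge1/128$, so the mean value theorem gives $\rho_t^{-q}-1\le q\,128^{q+1}(1-\rho_t)$. By (1) and (10),

$$\mathrm R_T^{-q}\le\frac{\mu X}q=O_q\Big(\frac{\Phi_q}{\delta T}+\sqrt{\frac kT}\Big)=O_q(\delta),$$

since $\Phi_q\ge k$.

### The lower bound

If $k\le5$, then $\Phi_q\le5^qk$, and the Bernoulli lower bound suffices. Let $k\ge6$ and $\mu=\min\{1,\delta\}$.

Under $\mathbb P_i$, let arm $i$ be $\mathcal N(\mu,1)$ and the other arms $\mathcal N(0,1)$. Under $\mathbb P_0$, let all arms be $\mathcal N(0,1)$. Restrict these laws to the history up to the choice of $I_t$. The divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1) gives

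$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\mu^2}2\,\mathbb E_0[n_{i,t-1}],$$

where $n_{i,t-1}$ counts the pulls of arm $i$ before round $t$.

For any event $E$, the standard Hellinger inequality (Tsybakov 2009, Lemma 2.4) gives

$$\Big(\sqrt{\mathbb P_i(E)}-\sqrt{\mathbb P_0(E)}\Big)^2\le\int\big(\sqrt{d\mathbb P_i}-\sqrt{d\mathbb P_0}\big)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i).$$

Hence $\mathbb P_i(E)\le2\mathbb P_0(E)+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Taking $E=\{I_t=i\}$ and averaging over $i$,

$$\frac1k\sum_i\mathbb P_i\{I_t=i\}\le\min\Big\{1,\frac{2+\mu^2(t-1)}k\Big\}.$$

Let $f(x)=\max\{0,(k/(2+x))^q-1\}$. By (4), some instance has regret at least $\mu\big(1-(1+\bar X)^{-1/q}\big)$, where $\bar X=\frac1T\sum_tf(\mu^2(t-1))$.

The function $f$ is nonincreasing, $\mu^2T\le\Phi_q$, and $k\le\Phi_q$. Therefore

$$\bar X\ge\frac1{\mu^2T}\int_0^{\mu^2T}f\ \ge\ \frac1{\Phi_q}\int_0^{\Phi_q}f\ \ge\ \frac1{\Phi_q}\sum_{r=3}^k\big[(k/r)^q-1\big].$$

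For $3\le r\le k/2$, the $r$-th summand is at least $(1-2^{-q})3^{-q}(k/(r-2))^q$. The terms of $\Phi_q$ decrease, and $\lfloor k/2\rfloor-2\ge k/7$, so its first $\lfloor k/2\rfloor-2$ terms sum to at least $\Phi_q/7$. Thus

$$\bar X\ge\frac{(1-2^{-q})\,3^{-q}}7.$$

The regret is therefore $\Omega_q(\mu)=\Omega_q\big(\min\{1,\sqrt{\Phi_q/T}\}\big)$. ∎
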